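\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathbf{LP}}
\newcommand{\norm}[1]{\|#1\|}

\title{Winding Central Paths from the Intermediate Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{90C51, 90C05}

\begin{document}

\begin{abstract}
  We give a short proof of the theorem of Allamigeon, Benchimol, Gaubert and Joswig that a linear program with $3r+4$
  inequalities in dimension $2r+2$ can have a central path of total curvature $\Omega(2^r)$. We obtain their bound for
  their programs, with an explicit error term. The central path is neither computed nor approximated by another curve.
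  Its optimality conditions and the intermediate value theorem show that the number of oscillations doubles from one
  pair of variables to the next, so that the path zigzags between two coordinate axes.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
Most of the interior point methods that grew out of Karmarkar's algorithm~\cite{Kar84} solve a linear program by
following its \emph{central path}. They move along line segments, so it is natural to ask how much this path can turn.
Dedieu and Shub~\cite{DS05} expected its total curvature to be at most linear in the dimension. Deza, Terlaky and
Zinchenko refuted this with the help of many redundant inequalities~\cite{DTZ09}, and proposed a bound linear in the
number of inequalities as a continuous counterpart of the Hirsch conjecture~\cite{DTZ08}. That bound fails too.
Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ14} found linear programs $\LP_r(t)$, with $3r+4$ inequalities in
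$2r+2$ variables, whose primal and primal-dual central paths have total curvature at least
$(2^{r-1}-1)\frac{\pi}{2}-o(1)$ as $t\to+\infty$. The aim of this note is to prove their theorem with elementary
calculus.

The variables of $\LP_r(t)$ come in pairs $(u_i,v_i)$, and each pair is bounded from above in terms of the previous
one. On the central path, one partial derivative of the barrier shows that each variable with $i\geq1$ reaches at least
a third of its upper bound. This has two consequences. If one of $u_{i-1},v_{i-1}$ is much larger than the other, then
$u_i\ll v_i$. If they are equal, then $v_i\ll u_i$. Now a pair cannot swing from one extreme to the other without
passing through equality. Hence each swing of one pair forces two swings of the next. In the end the path goes back and
forth exponentially often between two perpendicular half-lines, and each return costs nearly a right angle or more.

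\subsection*{Related Work.}
The programs $\LP_r(t)$ are those of~\cite{ABGJ14}, where they are derived from a max-plus system of Bezem, Nieuwenhuis
and Rodr\'{\i}guez-Carbonell~\cite{BNR08}. We also take from~\cite{ABGJ14} the idea of inscribing a polygon whose
vertices are dominated in turn by two slack variables. The proof there identifies the logarithmic limit of the central
paths with a curve of tropical barycenters, computes that curve, and adds up its tropical angles. The same method gives
exponential lower bounds on the number of iterations of interior point methods~\cite{ABGJ18,AGV22}, a subject we do not
touch.

The closest non-tropical argument is due to Kaul and V\'egh~\cite[Section~3]{KV26}. It concerns the straight line
complexity of a rescaled version of these programs, rather than their curvature. They work with the \emph{max central
path} of Allamigeon, Dadush, Loho, Natura and V\'egh, which approximates the central path
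coordinatewise~\cite[Lemma~1.2]{ADLNV22}. They replace sums by maxima in the recursion describing it, and solve the new
recursion in closed form by following the sum and the difference of two exponents. The difference evolves by a tent
map, and our inequality~\eqref{eq:fold} expresses the same folding. Counting the oscillations of a folding map by
intermediate values is a standard device in one-dimensional dynamics.

The present proof dispenses with three things. First, it uses no auxiliary curve, tropical or not, and hence no theorem
comparing such a curve with the central path. Second, no recursion is solved: we never learn where the turns occur.
Third, the tropical angle of~\cite{ABGJ14} requires the vertices of the polygon to have increasing orders of magnitude,
whereas Lemma~\ref{lem:angle} below depends only on their directions. This is why it is enough to follow the ratios
$u_i/v_i$.

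\section{Preliminaries}

\subsection{The central path}
Consider the minimization of $c^\top x$ over a polytope $\mathcal P=\{x\in\R^N\mid Mx=b,\ x\geq0\}$ which contains a
point with positive entries. The vector $x$ lists all primal variables, including the slacks. For $\mu>0$, the strictly
convex function $c^\top x/\mu-\sum_j\log x_j$ has a unique minimizer $x^\mu$ among the positive points of $\mathcal P$,
and $x^\mu$ depends continuously on $\mu$; see~\cite{RTV05}. The \emph{primal central path} is the curve
$\mu\mapsto x^\mu$. The dual variable complementary to $x_j$ takes the value $y^\mu_j:=\mu/x^\mu_j$. The \emph{dual} and
\emph{primal-dual central paths} are $\mu\mapsto y^\mu$ and $\mu\mapsto(x^\mu,y^\mu)$. Up to the order of the
coordinates, these are the definitions of~\cite{ABGJ14}.

The first-order condition at the minimizer reads
\begin{equation}\label{eq:opt}
  \sum_j \frac{d_j}{x^\mu_j}=\frac{c^\top d}{\mu}\qquad\text{whenever } Md=0 \, .
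\end{equation}
For $\bar x\in\mathcal P$, the choice $d=\bar x-x^\mu$ gives
\begin{equation}\label{eq:gap}
  c^\top x^\mu+\bar x^\top y^\mu=N\mu+c^\top\bar x \, .
\end{equation}

\subsection{Total curvature}
We write $\angle UVW\in[0,\pi]$ for the angle between the vectors $V-U$ and $W-V$. The \emph{total curvature} of a curve
is the supremum of the sums $\sum_{k=1}^{q-1}\angle U_{k-1}U_kU_{k+1}$, where $U_0,\dots,U_q$ are points taken in order
along the curve. For a smooth regular curve, it equals the integral of the curvature with respect to arc
length~\cite[Chapter~V]{AR89}.

\section{Oscillating central paths and their curvature}
\noindent
Fix an integer $r\geq1$ and a real number $t\geq2$. For $0\leq i\leq r$, let
\[
  \tau_i:=t^{1/2^i}\qquad\text{and}\qquad \delta_i:=\frac{3\cdot2^i}{\tau_i} \, .
\]
Since $\tau_{i-1}=\tau_i^2$, we have $\delta_i=2\tau_i\delta_{i-1}$. The largest of the $\delta_i$ is thus
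$\delta:=\delta_r$, which tends to $0$ as $t\to+\infty$. Written with slack variables $z_i,z'_i,h_i$, the linear program
$\LP_r(t)$ of~\cite[Section~4]{ABGJ14} is
\[
\begin{array}{r@{\quad}l}
\text{minimize} & v_0\\[1ex]
\text{subject to} & u_0+z_0=t \, ,\qquad v_0+h_0=t^2 \, ,\\[1ex]
& u_i+z_i=t\,u_{i-1} \, ,\quad u_i+z'_i=t\,v_{i-1} \, ,\quad
  v_i+h_i=\dfrac{t}{\tau_i}(u_{i-1}+v_{i-1})\qquad(1\leq i\leq r) \, ,
\end{array}
\]
where all $N=5r+4$ variables are non-negative. We refer to the index of a variable as its \emph{level}. The feasible set
is bounded, and a feasible point is determined by $(u,v)$. Setting every $u_i$ and $v_i$ to $0$ gives a feasible point.
Setting them all to $1$ gives a feasible point whose $N$ coordinates are at least $1$. Taking these two points for
$\bar x$ in~\eqref{eq:gap}, we find that, on the central path,
\begin{equation}\label{eq:small}
  v_0\leq N\mu\qquad\text{and}\qquad \sum_j y_j\leq N\mu+1 \, .
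\end{equation}
Here and below we drop the superscript $\mu$.

\subsection{Doubling the oscillations}

We first check that the barrier keeps each variable comparable to its upper bound.

\begin{lemma}\label{lem:third}
At every point of the central path, and for $1\leq i\leq r$, we have
\[
  u_0\geq\frac t2 \, ,\qquad v_0\geq\frac13\min(t^2,\mu) \, ,\qquad
  u_i\geq\frac t3\min(u_{i-1},v_{i-1}) \, ,\qquad v_i\geq\frac{t}{2\tau_i}(u_{i-1}+v_{i-1}) \, .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:opt} to the direction $d$ which raises one coordinate of $(u,v)$ by $1$, fixes the others, and adjusts
the slacks. The slacks of the next level do not decrease, so their terms are non-negative. Discarding these terms leaves
\begin{equation}\label{eq:partial}
  \frac1{u_0}\leq\frac1{z_0} \, ,\qquad \frac1{v_0}\leq\frac1{h_0}+\frac1\mu \, ,\qquad
  \frac1{u_i}\leq\frac1{z_i}+\frac1{z'_i} \, ,\qquad \frac1{v_i}\leq\frac1{h_i} \, .
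\end{equation}
Hence $z_0\leq u_0$, $\min(h_0,\mu)\leq2v_0$, $\min(z_i,z'_i)\leq2u_i$ and $h_i\leq v_i$. Add $u_0$, $v_0$, $u_i$ and
$v_i$, respectively, to both sides, and use the constraints.
\end{proof}

The next proposition is the source of the exponential growth.

\begin{proposition}\label{prop:double}
Suppose that $\delta<1$, and let $0\leq i\leq r$. There are parameters $t^2=\mu_0>\mu_1>\dots>\mu_{2^i}>0$ such that the
point of the central path with parameter $\mu_k$ satisfies
\[
  u_i\leq\delta_i v_i\quad\text{if $k$ is even,}\qquad\qquad v_i\leq\delta_i u_i\quad\text{if $k$ is odd.}
\]
\end{proposition}

\begin{proof}
For $i=0$ we have $\delta_0=3/t$. By Lemma~\ref{lem:third} and~\eqref{eq:small}, we get $u_0\leq t\leq\delta_0v_0$ at
$\mu_0=t^2$, and $v_0\leq1\leq\delta_0u_0$ at $\mu_1=1/N$.

Let $i\geq1$, and suppose that parameters have been found for level $i-1$. The lower bounds of Lemma~\ref{lem:third} and
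the upper bounds given by the constraints show that, along the whole path,
\begin{equation}\label{eq:fold}
  \frac{\tau_i}{3}\,\rho\leq\frac{u_i}{v_i}\leq2\tau_i\,\rho \, ,\qquad\text{where}\quad
  \rho:=\frac{\min(u_{i-1},v_{i-1})}{u_{i-1}+v_{i-1}} \, .
\end{equation}
At each of the $2^{i-1}+1$ old parameters we have $\rho\leq\delta_{i-1}$, and so
$u_i/v_i\leq2\tau_i\delta_{i-1}=\delta_i$. At two consecutive old parameters, the continuous function $u_{i-1}-v_{i-1}$
has opposite signs, because $\delta_{i-1}<1$. Choose a zero between them. There $\rho=1/2$, and so
$v_i/u_i\leq6/\tau_i\leq\delta_i$. The old parameters, interleaved with these $2^{i-1}$ zeros, form the required
sequence.
\end{proof}

\subsection{Curvature analysis}

Given a unit vector $e$, we say that a point $U$ is \emph{$\epsilon$-aligned} with $e$ if $\norm{U-ae}\leq\epsilon a$
for some $a>0$, where $\norm{\cdot}$ is the Euclidean norm.

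\begin{lemma}\label{lem:angle}
Let $e,f$ be orthogonal unit vectors, and let $0\leq\epsilon\leq1/2$. If $U$ and $W$ are $\epsilon$-aligned with $e$,
and $V$ is $\epsilon$-aligned with $f$, then $\angle UVW\geq\frac\pi2-5\epsilon$.
\end{lemma}

\begin{proof}
Let $ae$, $bf$ and $a'e$ be the points associated with $U$, $V$ and $W$. The vectors $p=bf-ae$ and $p'=a'e-bf$ have
scalar product $-b^2-aa'<0$, so their angle exceeds $\pi/2$. The vector $V-U$ differs from $p$ by at most
$\epsilon(a+b)\leq\sqrt2\,\epsilon\norm p$. It is therefore non-zero, and its angle with $p$ is at most
$\arcsin(\sqrt2\,\epsilon)\leq\frac\pi2\sqrt2\,\epsilon\leq\frac52\epsilon$. The same holds for $W-V$ and $p'$, and the
triangle inequality for angles concludes the proof.
\end{proof}

We can now prove the theorem of~\cite[Section~4.2]{ABGJ14}, together with an error term.

\begin{theorem}\label{th:main}
The primal and the primal-dual central paths of\/ $\LP_r(t)$ both have total curvature at least
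\[
  (2^{r-1}-1)\Bigl(\frac\pi2-25\,\delta\Bigr) \, ,\qquad\text{where}\quad\delta=3\cdot2^r\,t^{-1/2^r} \, .
\]
In particular, the limit inferior of either curvature as $t\to+\infty$ is at least $(2^{r-1}-1)\frac\pi2$.
\end{theorem}

\begin{proof}
We may assume that $r\geq2$ and $\delta\leq1/10$, since otherwise the bound is not positive. In particular $t\geq4$.
Take the parameters $\mu_0,\dots,\mu_{2^{r-1}}$ given by Proposition~\ref{prop:double} for level $r-1$. We claim that
the point of either path with parameter $\mu_k$ is $5\delta$-aligned with the unit vector of the coordinate $z_r$ if $k$
is odd, and with that of $z'_r$ if $k$ is even. The theorem then follows by applying Lemma~\ref{lem:angle} to the
$2^{r-1}-1$ triples of consecutive points.

Fix $k$, and put $\sigma_i:=u_i+v_i$ and $a:=t\sigma_{r-1}$. If $k$ is odd, then $tv_{r-1}\leq\delta a$, and the
constraints of level $r$ give
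\[
  u_r+z'_r=tv_{r-1}\leq\delta a \, ,\qquad |z_r-a|=u_r+tv_{r-1}\leq2\delta a \, ,\qquad
  v_r+h_r=a/\tau_r\leq\delta a \, .
\]
If $k$ is even, the same holds with $z_r$ and $z'_r$ exchanged, and with $u_{r-1}$ in place of $v_{r-1}$. As the
Euclidean norm is at most the $\ell_1$-norm, it remains to see that all other coordinates add up to at most $\delta a$.

By Lemma~\ref{lem:third},
\begin{equation}\label{eq:growth}
  \sigma_0\geq\frac t2\qquad\text{and}\qquad\sigma_i\geq\frac{\sqrt t}{2}\,\sigma_{i-1}\geq\sigma_{i-1}
  \quad(1\leq i\leq r) \, .
\end{equation}
So $B:=2t\sigma_{r-2}$ satisfies $t^2\leq B\leq4a/\sqrt t$. A primal coordinate of level $0$ is at most $t^2$, and one
of level $i\geq1$ is at most $t\sigma_{i-1}$. Thus each of the $N-5$ primal coordinates of level less than $r$ is at
most $B$. By~\eqref{eq:small}, the dual coordinates add up to at most $Nt^2+1\leq(N+1)B$. Since $r\geq2$, we have
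$8N\leq9\cdot4^r$ and $\sqrt t\geq\tau_r^2$, and so the total is at most
\[
  2NB\leq\frac{8N}{\sqrt t}\,a\leq\frac{9\cdot4^r}{\tau_r^2}\,a=\delta^2a\leq\delta a \, .\qedhere
\]
\end{proof}

The following remarks are complements, and are not needed for the theorem.

\begin{remark}
As in~\cite{ABGJ14}, our barrier has a term for each of the $5r+4$ variables. The constraints $u_i,v_i\geq0$ with $i<r$
follow from the other $3r+4$ inequalities, and Theorem~\ref{th:main} remains true if their barrier terms and dual
variables are removed. Indeed, \eqref{eq:gap} then holds with $3r+4$ in place of $N$, which only
improves~\eqref{eq:small}. In the proof of Lemma~\ref{lem:third}, the terms $1/u_i$ and $1/v_i$ are now missing for
$i<r$. Instead we keep the terms $t/z_{i+1}\geq1/u_i$ and $t/z'_{i+1}\geq1/v_i$, which were discarded, and we
obtain~\eqref{eq:partial} again. Nothing else changes.
\end{remark}

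\begin{remark}
With either barrier, the curvature can also be measured in the space $\R^{2r+2}$ of the variables $(u,v)$. Suppose that
$\delta\leq1/6$. By~\eqref{eq:growth}, we have $\sum_{i<r}\sigma_i\leq4\sigma_r/\sqrt t\leq\delta\sigma_r$. Taking
$a=\sigma_r$, we see that the $2^r+1$ points given by Proposition~\ref{prop:double} for level $r$ are $3\delta$-aligned,
in turn, with the unit vectors of $v_r$ and of $u_r$. The total curvature in $\R^{2r+2}$ is therefore at least
$(2^r-1)(\frac\pi2-15\delta)$.
\end{remark}

\begin{remark}
For $t=2^{(r+7)2^r}$, the coefficients of $\LP_r(t)$ are integers with $O(r2^r)$ bits, and $25\delta=75/128<\pi/4$. The
total curvature in Theorem~\ref{th:main} is then at least $(2^{r-1}-1)\frac\pi4$. For comparison, it is stated without
proof in~\cite[Section~4.2]{ABGJ14} that a value of $t$ of order $2^{\Omega(r^22^r)}$ yields curvature $\Omega(2^r)$.
\end{remark}

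\begin{thebibliography}{ADLNV22}

\bibitem[ABGJ14]{ABGJ14}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
\newblock Long and winding central paths.
\newblock \texttt{arXiv:1405.4161}, 2014.

\bibitem[ABGJ18]{ABGJ18}
X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
\newblock Log-barrier interior point methods are not strongly polynomial.
\newblock {\em SIAM J. Appl. Algebra Geom.}, 2(1):140--178, 2018.

\bibitem[ADLNV22]{ADLNV22}
X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh.
\newblock Interior point methods are not worse than simplex.
\newblock \texttt{arXiv:2206.08810}, 2022.

\bibitem[AGV22]{AGV22}
X.~Allamigeon, S.~Gaubert, and N.~Vandame.
\newblock No self-concordant barrier interior point method is strongly polynomial.
\newblock In {\em Proceedings of STOC}, 2022. \texttt{arXiv:2201.02186}.

\bibitem[AR89]{AR89}
A.~D. Alexandrov and Yu.~G. Reshetnyak.
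\newblock {\em General Theory of Irregular Curves}.
\newblock Kluwer, 1989.

\bibitem[BNR08]{BNR08}
M.~Bezem, R.~Nieuwenhuis, and E.~Rodr\'{\i}guez-Carbonell.
\newblock Exponential behaviour of the Butkovi\v{c}--Zimmermann algorithm for solving two-sided linear systems in
max-algebra.
\newblock {\em Discrete Appl. Math.}, 156(18):3506--3509, 2008.

\bibitem[DS05]{DS05}
J.-P. Dedieu and M.~Shub.
\newblock Newton flow and interior point methods in linear programming.
\newblock {\em Internat. J. Bifur. Chaos}, 15(3):827--839, 2005.

\bibitem[DTZ08]{DTZ08}
A.~Deza, T.~Terlaky, and Y.~Zinchenko.
\newblock Polytopes and arrangements: diameter and curvature.
\newblock {\em Oper. Res. Lett.}, 36(2):215--222, 2008.

\bibitem[DTZ09]{DTZ09}
A.~Deza, T.~Terlaky, and Y.~Zinchenko.
\newblock Central path curvature and iteration-complexity for redundant Klee--Minty cubes.
\newblock In {\em Advances in Applied Mathematics and Global Optimization}, pages 223--256. Springer, 2009.

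\bibitem[Kar84]{Kar84}
N.~Karmarkar.
\newblock A new polynomial-time algorithm for linear programming.
\newblock {\em Combinatorica}, 4(4):373--395, 1984.

\bibitem[KV26]{KV26}
M.~Kaul and L.~A. V\'egh.
\newblock Markov decision processes have exponential straight line complexity.
\newblock \texttt{arXiv:2612.34243}, 2026.

\bibitem[RTV05]{RTV05}
C.~Roos, T.~Terlaky, and J.-Ph. Vial.
\newblock {\em Interior Point Methods for Linear Optimization}.
\newblock Springer, second edition, 2005.

\end{thebibliography}

\end{document}
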